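# A HORIZON-FREE FRANK–WOLFE METHOD WITH THE BEST CONSTANT FOR QUADRATIC AND EUCLIDEAN-SMOOTH OBJECTIVES

Claude

*Autonomous unpublished manuscript*

Two Frank–Wolfe methods are described which may be stopped after any number n of steps, not chosen in advance, with error at most $(\pi^2/16+o(1))\,C/n$. The first is for convex quadratics of curvature C on the constraint set, and has no parameters. The second is for functions that are convex and L-smooth on all of Euclidean space, with L known, on a set of diameter D; there $C=LD^2$. In high dimension no deterministic method has a smaller constant, even if n is prescribed. For non-quadratic functions subject only to a bound on curvature, the constant of a deterministic method using one gradient per step is at least 1.

## 1. INTRODUCTION

Frank and Wolfe [6] minimize a smooth convex function on a polytope by solving one linear program per step. They prove that the error after n steps is $O(C/n)$, where C bounds the second derivative along differences of feasible points. The usual modern form of the estimate is $2C/(n+2)$ [12], against a lower bound of about $C/(4n)$ [12, 13].

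The constant 2 was recently lowered by He, Mo and Wang [11]. For an L-smooth function on a set of diameter D, they obtain the leading term $(1+\varepsilon)LD^2/n$ in the Euclidean norm and $1.91\,LD^2/n$ in an arbitrary norm. Their methods, like the original, need not be told when they will be stopped. We determine the best leading constant for deterministic methods with this property, in the quadratic and Euclidean cases and uniformly in the dimension. It is $\pi^2/16=0.616\ldots$, and advance knowledge of n does not lower it.

The problem and hypotheses are stated in Section 2.

Section 3 contains the inequality on which both methods rest. The customary analysis compares the solution of each linear program with the minimizer only. We compare it also with the solutions of all later programs. The number n then enters only through the multipliers of these comparisons and the weights of a final average, so that one run serves for every n.

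Section 4 treats convex quadratics. The classical iteration with step $1/(t+1)$ is left unchanged, and its vertices are averaged with the values of a sine as weights. The error is at most $\pi^2(n+1)C/(16n^2)$ for every n. It is also $O(n^{-2})$ on each fixed polytope, if the linear programs return vertices.

Section 5 gives two lower bounds for deterministic methods in high dimension. The first shows that $\pi^2/16$ is best possible. The second shows that, with one gradient per step, the curvature hypothesis of [6] alone permits no constant below 1. The best constant for arbitrary norms thus lies between 1 and 1.91; we do not determine it.

Section 6 attains $\pi^2/16$ for general convex functions that are smooth in the Euclidean norm, with one gradient and one linear program per step. Unlike the methods of [11], this one uses L and may evaluate the gradient outside the constraint set. Both of our methods store the vertices for the final average.

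Section 7 (the Appendix) lists the standard facts used.

Comparison with other iterates is a known device in the study of subgradient methods [17], and multipliers for such comparisons occur in the certificates of [11]. Subgradient methods are dual to the present ones [1]; sharp constants for averages of their iterates, including the case of step $1/t$, are studied in [18].

## 2. THE PROBLEM

Let K be a compact convex subset of $R^d$, and let a point $v_0$ of K be given. The problem is

P: Minimize the convex function $f(x)$ subject to $x\in K$.

We fix a solution $x^*$ and call $f(x)-f(x^*)$ the *error* of x. The set K is known only through *linear programs*: given y, we receive some minimizer of $\langle y,v\rangle$ on K. In [6], K is the convex hull of the basic feasible vectors, and f is the negative of the objective. The norm $\|\cdot\|$ is Euclidean.

Three hypotheses will be considered.

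(Q): f is quadratic with positive semidefinite Hessian H, and $(y-x)'H(y-x)\le C$ for all x, y in K.

(E): f is convex on $R^d$, its gradient is L-Lipschitz there, and K has diameter at most D.

(F): f is convex with continuous second derivatives, and $(y-x)'\nabla^2f(w)(y-x)\le C$ for all x, y, w in K.

The last is condition (6.3) of [6], and (Q) is its quadratic case. Neither involves a norm.

A method is *horizon-free* if its gradient evaluations and linear programs do not depend on the step at which it will be stopped. The solution of the $t^{th}$ linear program is denoted by $v_t$, and we put

$$c_t=\frac{v_0+\dots+v_{t-1}}{t}. \tag{2.1}$$

When stopped after n steps, both of our methods return the feasible point

$$\hat x_n=\sum_{t=1}^n\alpha_tv_t,\qquad \alpha_t=\frac{\sin t\varphi}{Z},\qquad \varphi=\frac{\pi}{2(n+1)},\qquad Z=\sum_{t=1}^n\sin t\varphi. \tag{2.2}$$

Summing the sines, and using $\cot x\ge 1/x-x/2$ at $x=\varphi/2\le\pi/8$, we have

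$$Z=\tfrac12\left(\cot\tfrac\varphi2-1\right)\ge\frac{2n}{\pi}. \tag{2.3}$$

Thus $\alpha_t$ increases with t and is $O(t/n^2)$. Constants implied by O are absolute unless the contrary is stated, and sums without limits run over $1\le t\le n$.

## 3. THE MULTIPLIERS

For $0\le j\le n$ let

$$\nu_j=\cos j\varphi-\cos(j+1)\varphi=2\sin\tfrac\varphi2\,\sin\left(j+\tfrac12\right)\varphi. \tag{3.1}$$

These numbers are positive, increasing, and at most $\varphi$. With $\nu_{-1}=0$, consecutive ones differ by at most $\varphi^2$. For any sequence b of numbers or vectors put

$$(Tb)_t=\sum_{r=t}^n\nu_{r-t}\,b_r. \tag{3.2}$$

The coefficients in (3.2) add up to $1-\sin t\varphi$. In the applications, $v_t$ will be compared with $v_r$ with weight $\nu_{r-t}$, and with $x^*$ with the remaining weight $\sin t\varphi$. We call these the *comparison weights*.

Let $w_0,\dots,w_n$ be any vectors, and let $S_t=w_0+\dots+w_{t-1}$. For $0\le s<r\le n$,

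$$1-\sum_{t=s+1}^r\nu_{r-t}=\cos(r-s)\varphi. \tag{3.3}$$

Collecting the coefficient of each $\langle w_s,w_r\rangle$, we obtain

$$\begin{aligned}\sum\langle S_t,\,w_t-(Tw)_t\rangle&=\sum_{s<r}\cos((r-s)\varphi)\,\langle w_s,w_r\rangle\\&=\frac12\Big\|\sum_{t=0}^nw_t\sin t\varphi\Big\|^2+\frac12\Big\|\sum_{t=0}^nw_t\cos t\varphi\Big\|^2-\frac12\sum_{t=0}^n\|w_t\|^2.\end{aligned} \tag{3.4}$$

Next let $b_1,\dots,b_n$ be non-negative numbers. Summing (3.3) over $0\le s<r$ shows that the coefficient of $b_r$ in $\sum t\,(b_t-(Tb)_t)$ is

$$\sum_{j=1}^r\cos j\varphi=\tfrac12\sin r\varphi\left(\cot\tfrac\varphi2-\tan\tfrac{r\varphi}2\right)\ge Z\sin r\varphi=Z^2\alpha_r, \tag{3.5}$$

since $r\varphi\le\pi/2$. The case $s=0$ of (3.3) gives, for use in Section 6,

$$\sum(b_t-(Tb)_t)=\sum b_t\cos t\varphi\ge0. \tag{3.6}$$

Discarding the second square in (3.4) and using (3.5), we have proved the

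WEIGHTING INEQUALITY: For any vectors $w_t$ and non-negative numbers $b_t$,

$$Z^2\Big(\sum\alpha_tb_t+\tfrac12\big\|\sum\alpha_tw_t\big\|^2\Big)\le\sum\Big[t\,(b_t-(Tb)_t)+\langle S_t,w_t-(Tw)_t\rangle\Big]+\frac12\sum_{t=0}^n\|w_t\|^2. \tag{3.7}$$

## 4. THE QUADRATIC COMPUTATION

THE ALGORITHM: For $t=1,2,\dots$, let $v_t$ minimize $\langle\nabla f(c_t),v\rangle$ on K. When stopped after step n, return $\hat x_n$.

Since $c_{t+1}=c_t+(v_t-c_t)/(t+1)$, the iteration is the Frank–Wolfe method with an open-loop step [5]. For quadratics it is also known as herding [2]. The standard estimate for the points $c_t$ themselves is only of order $(\log n)/n$ [7]. What is new in the algorithm is the average (2.2).

THEOREM 1: Under (Q), for every $n\ge1$,

$$f(\hat x_n)-f(x^*)\le\frac{\pi^2}{16}\,\frac{n+1}{n^2}\,C. \tag{4.1}$$

If moreover K is a polytope and the linear programs return vertices, the error is $O(n^{-2})$, with a constant depending on the problem.

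PROOF: Put

$$w_t=H^{1/2}(v_t-x^*),\qquad b_t=\langle\nabla f(x^*),v_t-x^*\rangle\ge0.$$

The error of $\hat x_n$ is exactly

$$\sum\alpha_tb_t+\tfrac12\big\|\sum\alpha_tw_t\big\|^2. \tag{4.2}$$

(a) Convergence. We have $t\nabla f(c_t)=t\nabla f(x^*)+H^{1/2}S_t$. Comparing $v_t$ with the feasible points $v_r$ and $x^*$ in the $t^{th}$ linear program therefore gives

$$t(b_t-b_r)+\langle S_t,w_t-w_r\rangle\le0,\qquad tb_t+\langle S_t,w_t\rangle\le0. \tag{4.3}$$

Averaged with the comparison weights, these inequalities say that each bracket in (3.7) is non-positive. Hence the error is at most $W/(2Z^2)$, where $W=\sum_{t=0}^n\|w_t\|^2$.

By (4.3), $\langle S_t,w_t\rangle\le0$ for all $t\ge1$, so that $\|S_{n+1}\|^2\le W$. Then [App. b]

$$nW\le(n+1)W-\|S_{n+1}\|^2=\sum_{0\le s<r\le n}\|w_s-w_r\|^2\le\tfrac12n(n+1)C. \tag{4.4}$$

Thus $W\le(n+1)C/2$, and (2.3) yields (4.1).

(b) Fixed polytopes. Now the $w_t$ range over a finite set. Since $\langle S_t,w_t\rangle\le0$, the $S_t$ are bounded [App. d]; this argument was applied to herding in [8]. By (4.3), $tb_t$ is bounded as well. As $b_t$ takes finitely many values, it vanishes for all large t. The first term of (4.2) is therefore $O(n^{-2})$. So is the second, because $\sum\alpha_tw_t=O(1/n)$ [App. a]. This completes the proof.

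APPROXIMATION: The error can be estimated without knowing C. Omitting the last inequality of (4.4), we find that it is at most

$$\frac1{2nZ^2}\sum_{0\le s<r\le n}(v_s-v_r)'H(v_s-v_r).$$

## 5. LOWER BOUNDS

In both constructions below, directions are chosen orthogonal to the questions already asked, in the manner of Nemirovski and Yudin [14]. Each linear program returns, among a numbered list of points spanning K, the minimizer of smallest index.

THEOREM 2: Consider a deterministic method in $R^{2n+1}$ which solves n linear programs and always returns a feasible point. It may know n and the objective $f(x)=\frac L2\|x\|^2$. The supremum of its error, over polytopes of diameter at most D and their starting points, is at least

$$\frac{LD^2}4\left(1-\cos^{2n+2}\frac{\pi}{2n+2}\right)=\left(\frac{\pi^2}{16n}-O(n^{-2})\right)LD^2. \tag{5.1}$$

These problems satisfy both (E) and (Q), with $C=LD^2$.

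PROOF: (a) The points. Let $N=n+1$ and $0<\theta_0<\pi/2$. Put

$$\psi=\frac{\pi/2-\theta_0}N,\qquad\theta_t=\theta_0+t\psi,\qquad\kappa_t=\tan\psi\cot\theta_t.$$

For $1\le t\le N$ we have $0\le\kappa_t<1$ and $1\pm\kappa_t=\sin\theta_{t\pm1}/(\sin\theta_t\cos\psi)$; also $\kappa_N=0$. Define $\sigma_1=1$, $\sigma_{t+1}=\sigma_t(1-\kappa_t^2)$, and $\tau_t=\sigma_t(1-\kappa_t)$. Then

$$\tau_{t+1}/\tau_t=(1+\kappa_t)(1-\kappa_{t+1})=1/\cos^2\psi. \tag{5.2}$$

Take orthogonal vectors $\xi_1,\dots,\xi_N$ with $\|\xi_t\|^2=\sigma_t$, and let

$$m_t=\sum_{s\le t}\kappa_s\xi_s,\qquad p_t=m_{t-1}+\xi_t.$$

By induction $\|m_t\|^2=1-\sigma_{t+1}$. Consequently

$$\|p_t\|=1,\qquad\|m_N\|^2=1-\tau_N,\qquad\langle p_s,m_N\rangle=1-\tau_s,\qquad\langle p_s,p_t\rangle=1-\tau_s\quad(s<t).$$

Let $K_0$ be the convex hull of $p_1,\dots,p_N$, and $K_1$ that of $K_0$ and $m_N$. Both have squared diameter at most $2\tau_N$.

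(b) The answers. Start the method at $p_1$. When it proposes its $t^{th}$ linear objective $y_t$, choose $\xi_{t+1}$ orthogonal to $\xi_1,\dots,\xi_t,y_1,\dots,y_t$. Then $y_t$ takes one and the same value at $p_{t+1},\dots,p_N,m_N$. The answer is therefore one of $p_1,\dots,p_{t+1}$. It does not depend on the later choices, and it is the same for $K_0$ as for $K_1$. Being feasible for $K_0$, the point returned lies in $K_0$.

(c) The error on $K_1$. Let $a_t=\cos^t\psi\,\cos\theta_t/\cos\theta_0$. Then $a_0=1$, $a_N=0$, and

$$a_{t+1}=(2a_t-a_{t-1})\cos^2\psi. \tag{5.3}$$

For the affine combination $\bar p=\sum_{t=1}^N(a_{t-1}-a_t)p_t$ we have

$$\langle\bar p,p_t\rangle=1-\sum_{s<t}(a_{s-1}-a_s)\tau_s-a_t\tau_t.$$

By (5.2) and (5.3) this is independent of t. It thus equals both $1-a_1\tau_1$ and $\|\bar p\|^2$, and hence $\|x\|^2\ge1-a_1\tau_1$ throughout $K_0$. The error on $K_1$ is at least $\frac L2(\tau_N-a_1\tau_1)$.

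If all the points are scaled by $D/\sqrt{2\tau_N}$, this bound becomes $\frac14LD^2(1-a_1\cos^{2N-2}\psi)$. It tends to (5.1) as $\theta_0\to0$, which proves the theorem.

We next show that (Q) cannot simply be replaced by (F) in Theorem 1.

THEOREM 3: Consider a deterministic method in $R^{3n+2}$ which makes n steps, each consisting of one evaluation of f and $\nabla f$ at any point, followed by one linear program. Apart from C and $v_0$, it has no other information about f and K. There is a problem on a polytope, satisfying (F), for which its error is at least $\left(1/n-O(n^{-5/4})\right)C$.

PROOF: Take $C=1$. As in [10], we smooth a maximum of affine functions; here this is done one function at a time.

(a) The function. Let $s=n^{3/4}$ and $\beta=1+1/s$. Take the function equal to $e^{r-1}$ for $r\le1$ and to r for $r\ge1$, and convolve it with a smooth even probability density supported in $[-1/s,1/s]$. The result $\chi$ is positive and satisfies

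$$0\le\chi''\le\chi'\le1,\qquad\chi(r)=r\quad(r\ge\beta),\qquad\chi(r)\le e^r\quad(r\le0).$$

Put $G_t=1/(\beta^2(t+s))$, so that $G_t-G_{t+1}\ge\beta G_t^2$. For orthonormal $e_0,\dots,e_n$ define $l_t(x)=G_t(1-\langle e_t,x\rangle)$ and

$$V_n=l_n,\qquad V_t=V_{t+1}+G_t^2\,\chi\!\left(\frac{l_t-V_{t+1}}{G_t^2}\right),\qquad f=V_0. \tag{5.4}$$

Let K be the convex hull of the points $p_t=e_0+\dots+e_{t-1}$, $0\le t\le n+1$. The starting point is $p_0=0$.

(b) The curvature. Let dots denote derivatives in a fixed direction, and let q be the value of $\chi'$ in (5.4). Then

$$\dot V_t=q\,\dot l_t+(1-q)\dot V_{t+1},\qquad\ddot V_t=\chi''\,\frac{(\dot l_t-\dot V_{t+1})^2}{G_t^2}+(1-q)\ddot V_{t+1}.$$

In particular f is convex. In a direction $p_i-p_j$ with $i<j$, each $\dot l_t$ is 0 or $G_t$. Downward induction gives $0\le\dot V_t\le G_t$, and then $\ddot V_t\le q+(1-q)\ddot V_{t+1}\le1$. A positive semidefinite form attains its maximum on $K-K$ at a difference of vertices, so (F) holds.

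(c) The answers. When the method names its $t^{th}$ evaluation point $x_t$, choose $e_{t-1}$ orthogonal to the preceding e's and to all points and objectives named so far. Choose $e_n$ in the same way after the output $\hat x$ has been named.

For $r\ge t-1$ we then have $l_r(x_t)=G_r$. Since $G_r-G_{r+1}\ge\beta G_r^2$, downward induction shows that $V_r$ and $l_r$ have the same value and gradient at $x_t$. Thus the $t^{th}$ evaluation depends only on $e_0,\dots,e_{t-1}$. So does the answer to the $t^{th}$ linear program, whose objective is constant on $p_t,\dots,p_{n+1}$. All the answers are therefore consistent with the final problem, and $f(\hat x)\ge l_n(\hat x)=G_n$.

(d) The minimum. At $p_{n+1}$ all the $l_t$ vanish, and $0\le V_t-V_{t+1}\le s^{-2}\exp(-s^2V_{t+1})$. Each increment is at most $s^{-2}$, and at most $s^{-2}/n$ once $V_{t+1}\ge s^{-2}\ln n$. Hence $f(p_{n+1})\le(2+\ln n)/s^2$. As $G_n=1/n-O(n^{-5/4})$, the theorem follows.

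The estimate in (b) holds at every point of $R^d$, and f is constant in directions orthogonal to the span of K. So f is 1-smooth for a norm, not disclosed to the method, in which K has diameter 1. Theorem 3 therefore applies to the non-Euclidean setting of [11].

## 6. CONVEX PROGRAMMING

We now assume (E). The function $f/L$ is then the infimal convolution of $\frac12\|\cdot\|^2$ with a convex function. We treat the quadratic part as in Section 4, and the other part by accelerated proximal steps [9], each of which costs one gradient of f. The coupling of the two parts is of the kind used in [4], and the mean $c_t$ serves as a prediction of $v_t$ in the sense of [16].

THE ALGORITHM: Let $\lambda_t=t^{1/5}$. Begin with $S_1=\nabla f(v_0)/L$ and $u_0=z_0=v_0-S_1$. For $t=1,2,\dots$ compute

$$\begin{aligned}
p_t&=(S_t+c_t-z_{t-1})/(t+1),\\
x_t&=u_{t-1}+(z_{t-1}-u_{t-1})/\lambda_t+p_t,\\
g_t&=\nabla f(x_t)/L,\qquad u_t=x_t-g_t,\qquad z_t=z_{t-1}+\lambda_t(p_t-g_t),\\
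y_t&=(S_t+c_t-z_t)/(t+1).
\end{aligned} \tag{6.1}$$

Let $v_t$ minimize $\langle y_t,v\rangle$ on K, and put $S_{t+1}=S_t+v_t-z_t$. When stopped after step n, return $\hat x_n$.

Since $x_1=v_0$, n steps require n gradients and n linear programs. Neither n nor D occurs in the iteration.

THEOREM 4: There is an absolute constant B such that, under (E), for every $n\ge1$,

$$f(\hat x_n)-f(x^*)\le\left(\frac{\pi^2}{16n}+\frac B{n^{6/5}}\right)LD^2. \tag{6.2}$$

PROOF: (a) Normalization. By scaling and translation take $L=D=1$ and $x^*=0$. Let

$$q=\nabla f(0),\qquad F(x)=f(x)-f(0)-\langle q,x\rangle.$$

Subtract q from $p_t,g_t,y_t$, add q to $u_t,z_t$, and subtract tq from $S_t$. The recursion then holds with F in place of f, except that $v_t$ minimizes $\langle q+y_t,v\rangle$. Put

$$h_t=F(x_t)-\tfrac12\|g_t\|^2,\qquad b_t=\langle q,v_t\rangle+h_t,$$

$$w_t=v_t-z_t,\qquad e_t=c_t-z_t,\qquad\delta_t=z_t-u_t,$$

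$$k_t=(t+1)(\lambda_t-1),\qquad\rho_t=(t+1)/\lambda_t-1.$$

Then $S_t=w_0+\dots+w_{t-1}$, and $b_t\ge h_t\ge0$ [App. c]. The number $\rho_t$ lies between two positive multiples of $t^{4/5}$, and

$$k_1=0,\qquad k_{t+1}-k_t=O(t^{1/5}),\qquad\rho_{t+1}-\rho_t=O(t^{-1/5}).$$

We take $x_0=v_0$; the number $h_0$ will occur only with coefficient zero.

(b) The comparisons. From (6.1),

$$z_t=\lambda_tu_t-(\lambda_t-1)u_{t-1},\qquad(t+1)y_t=S_t+e_t,\qquad(t+1)(g_t-y_t)=\rho_t(z_{t-1}-z_t). \tag{6.3}$$

Let r be any step, or else the symbol $*$, for which v, u, h, b, w and $\delta$ are all taken to be zero. By [App. c], applied to the pairs $(t,t-1)$ and $(t,r)$,

$$(\lambda_t-1)(h_t-h_{t-1})+h_t-h_r\le\langle g_t,z_t-u_r\rangle.$$

Add the inequality $\langle q+y_t,v_t-v_r\rangle\le0$, multiply by $t+1$, and use (6.3). The result is the analogue of (4.3):

$$(t+1)(b_t-b_r)+k_t(h_t-h_{t-1})+\langle S_t+e_t,\,w_t-w_r-\delta_r\rangle\le\rho_t\langle z_{t-1}-z_t,\,z_t-u_r\rangle. \tag{6.4}$$

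The following three relations will each be used twice. The first holds because $w_t-e_t=v_t-c_t$. The others come from partial summation, with $h_n\ge0$ and $2\langle z_{t-1}-z_t,z_t\rangle\le\|z_{t-1}\|^2-\|z_t\|^2$.

$$\tfrac12\|w_t\|^2-\langle e_t,w_t\rangle=\tfrac12\|v_t-c_t\|^2-\tfrac12\|e_t\|^2, \tag{6.5}$$

$$R_1\equiv-\sum k_t(h_t-h_{t-1})\le\sum_{t=1}^{n-1}(k_{t+1}-k_t)h_t, \tag{6.6}$$

$$R_2\equiv\sum\rho_t\langle z_{t-1}-z_t,z_t\rangle\le\tfrac12\rho_1\|z_0\|^2+\tfrac12\sum_{t=1}^{n-1}(\rho_{t+1}-\rho_t)\|z_t\|^2-\tfrac12\rho_n\|z_n\|^2. \tag{6.7}$$

(c) Rough bounds. Sum (6.4) with $r=*$. By (6.5),

$$\sum(t+1)b_t+\tfrac12\|S_{n+1}\|^2+\tfrac12\sum\|e_t\|^2\le\tfrac12\|S_1\|^2+\tfrac12\sum\|v_t-c_t\|^2+R_1+R_2.$$

Here $\|v_t-c_t\|\le1$, and $\|e_t\|^2\ge\frac12\|z_t\|^2-1$ because $\|c_t\|\le1$. Beyond an absolute index $t_0$ we have $k_{t+1}-k_t\le t/2$ and $\rho_{t+1}-\rho_t\le1/4$, so the corresponding terms of (6.6) and (6.7) are absorbed by the left side.

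For $t\le t_0$, all the vectors in (6.1) and the numbers $h_t$ are $O(1)$. This is because $\|v_t\|\le1$, $\|\nabla F(x)\|\le\|x\|$, and $F(x)\le\frac12\|x\|^2$. Hence, for every n,

$$\sum th_t+\|S_{n+1}\|^2+\sum\|z_t\|^2+\rho_n\|z_n\|^2=O(n). \tag{6.8}$$

In particular $\sum\|z_t\|$ and $\sum\|e_t\|$ are $O(n)$, and $z_t=O(t^{1/10})$. By (6.3), $u_t$ is a convex combination of $z_1,\dots,z_t$, so also $u_t=O(t^{1/10})$. Summing

$$\lambda_t\|u_t\|\le(\lambda_t-1)\|u_{t-1}\|+\|z_t\|$$

and using $\lambda_{t+1}-\lambda_t\le1/5$, we obtain $\sum\|u_t\|=O(n)$. Finally, $\delta_t=(\lambda_t-1)(u_t-u_{t-1})$, whence

$$\sum_{s=1}^t\delta_s=(\lambda_t-1)u_t-\sum_{s=1}^{t-1}(\lambda_{s+1}-\lambda_s)u_s=O(t^{3/10}).$$

The partial sums of the $w_t$ are $O(n^{1/2})$ by (6.8). The weights $\nu_j$ and $\alpha_t$ are monotone and $O(1/n)$. Therefore [App. a]

$$(Tw)_t,\ \sum\alpha_tw_t=O(n^{-1/2});\qquad(T\delta)_t,\ \sum\alpha_t\delta_t=O(n^{-7/10}). \tag{6.9}$$

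From $\sum\|u_t\|=O(n)$ and the bounds following (3.1) we have also, with $(Tu)_{n+1}=0$,

$$(Tu)_t=O(1),\qquad(Tu)_t-(Tu)_{t+1}=O(1/n). \tag{6.10}$$

(d) Convergence. Average (6.4) over r with the comparison weights, and sum over t. In view of (3.6), the sum of the brackets in (3.7) is at most

$$-\sum\langle e_t,w_t\rangle+R_1+R_2+R_3+R_4,$$

where

$$R_3=\sum\langle e_t,(Tw)_t\rangle+\sum\langle S_t+e_t,(T\delta)_t\rangle,\qquad R_4=\sum\rho_t\langle z_t-z_{t-1},(Tu)_t\rangle.$$

By (6.6)–(6.8) and [App. a],

$$R_1\le O\Big(\sum t^{1/5}h_t\Big)=O(n^{1/5}),\qquad R_2\le O\Big(1+\sum t^{-1/5}\|z_t\|^2\Big)=O(n^{4/5}).$$

By (6.8) and (6.9),

$$R_3=O(n\cdot n^{-1/2})+O(n^{3/2}\cdot n^{-7/10})=O(n^{4/5}).$$

By partial summation and (6.10),

$$\begin{aligned}R_4&=-\rho_1\langle z_0,(Tu)_1\rangle+\sum\langle z_t,\ \rho_t(Tu)_t-\rho_{t+1}(Tu)_{t+1}\rangle\\&=O\Big(1+\sum(t^{-1/5}+n^{-1/5})\|z_t\|\Big)=O(n^{4/5}).\end{aligned}$$

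The Weighting Inequality, (6.5), and [App. b] now give

$$Z^2\Big(\sum\alpha_tb_t+\tfrac12\big\|\sum\alpha_tw_t\big\|^2\Big)\le\tfrac12\sum\|v_t-c_t\|^2+O(n^{4/5})\le\frac n4+O(n^{4/5}). \tag{6.11}$$

It remains to pass to the error. Put $\omega=\sum\alpha_t(v_t-u_t)=\sum\alpha_t(w_t+\delta_t)$, so that $\hat x_n=\sum\alpha_t(u_t+\omega)$. Convexity, [App. c], and (6.9) yield

$$f(\hat x_n)-f(0)\le\sum\alpha_tb_t+\tfrac12\|\omega\|^2=\sum\alpha_tb_t+\tfrac12\big\|\sum\alpha_tw_t\big\|^2+O(n^{-6/5}).$$

With (6.11) and (2.3) this is (6.2), and the proof is complete.

By Theorem 2, no deterministic method can improve the leading terms in (4.1) and (6.2) uniformly in the dimension, whether or not it is horizon-free.

## 7. APPENDIX

(a) Suppose that the sums of a sequence of vectors over intervals have norm at most A, and that a monotone sequence of weights lies in $[0,\mu]$. Then the weighted sum has norm at most $\mu A$, since the level sets of the weights are intervals. Also, if $a_t\ge0$ and $a_1+\dots+a_t=O(t)$, partial summation gives $\sum t^{-p}a_t=O(n^{1-p})$ for each fixed $0<p<1$.

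(b) For any vectors $v_0,\dots,v_n$, with $c_t$ as in (2.1), expansion and induction on n give

$$\sum_{0\le s<r\le n}\|v_s-v_r\|^2=(n+1)\sum_{t=0}^n\|v_t\|^2-\Big\|\sum_{t=0}^nv_t\Big\|^2=(n+1)\sum\frac t{t+1}\|v_t-c_t\|^2.$$

If the mutual distances are at most 1, it follows that $\sum\|v_t-c_t\|^2\le n/2+\ln(n+1)$.

(c) A convex function F on $R^d$ with 1-Lipschitz gradient satisfies [15, Theorem 2.1.5]

$$\tfrac12\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac12\|y-x\|^2.$$

Let $g_t=\nabla F(x_t)$, $u_t=x_t-g_t$, and $h_t=F(x_t)-\frac12\|g_t\|^2$. Take $x=x_t$, with $y=x_r$ on the left and $y=u_t+\omega$ on the right, where $\omega$ is arbitrary. We obtain

$$h_t-h_r\le\langle g_t,u_t-u_r\rangle,\qquad F(u_t+\omega)\le h_t+\tfrac12\|\omega\|^2.$$

If $F(0)=0$ and $\nabla F(0)=0$, the point 0 has $g=u=0$ and $h=0$. Using it in place of $x_t$ in the first inequality shows that every $h_r$ is non-negative.

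(d) The perceptron cycling theorem [3] states: if the vectors $w_t$ belong to a fixed finite set, $S_{t+1}=S_t+w_t$, and $\langle S_t,w_t\rangle\le0$ for all $t\ge1$, then the sequence $S_t$ is bounded.

## REFERENCES

[1] Bach, F., "Duality between subgradient and conditional gradient methods," SIAM J. Optim. 25 (2015).

[2] Bach, F., Lacoste-Julien, S., and Obozinski, G., "On the equivalence between herding and conditional gradient algorithms," Proc. ICML (2012).

[3] Block, H. D., and Levin, S. A., "On the boundedness of an iterative procedure for solving a system of linear inequalities," Proc. Amer. Math. Soc. 26 (1970).

[4] Chambolle, A., and Pock, T., "A first-order primal-dual algorithm for convex problems with applications to imaging," J. Math. Imaging Vision 40 (2011).

[5] Dunn, J. C., and Harshbarger, S., "Conditional gradient algorithms with open loop step size rules," J. Math. Anal. Appl. 62 (1978).

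[6] Frank, M., and Wolfe, P., "An algorithm for quadratic programming," Naval Research Logistics Quarterly 3, 95–110 (1956).

[7] Freund, R. M., and Grigas, P., "New analysis and results for the Frank–Wolfe method," Math. Program. 155, 199–230 (2016).

[8] Gelfand, A., Chen, Y., van der Maaten, L., and Welling, M., "On herding and the perceptron cycling theorem," Proc. NIPS (2010).

[9] Güler, O., "New proximal point algorithms for convex minimization," SIAM J. Optim. 2 (1992).

[10] Guzmán, C., and Nemirovski, A., "On lower complexity bounds for large-scale smooth convex optimization," J. Complexity 31 (2015).

[11] He, D., Mo, L., and Wang, A. L., "Performance estimation for horizon-independent and non-Euclidean algorithm design," arXiv:2612.33445 (2026).

[12] Jaggi, M., "Revisiting Frank–Wolfe: projection-free sparse convex optimization," Proc. ICML (2013).

[13] Lan, G., "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550 (2013).

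[14] Nemirovski, A., and Yudin, D., Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] Nesterov, Y., Introductory Lectures on Convex Optimization, Kluwer, 2004.

[16] Rakhlin, A., and Sridharan, K., "Online learning with predictable sequences," Proc. COLT (2013).

[17] Shamir, O., and Zhang, T., "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," Proc. ICML (2013).

[18] Zhu, Z., Zhang, Y., and Xia, Y., "Minimax strong duality and sharp convex-hull limits for the projected subgradient method," arXiv:2611.36204 (2026).
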